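# Admission Control under Long-Range Dependence: The Exact Asymptotic Trade-off between Measurement Cost and Delay in Two Traffic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal measurement cost of admission control in sliced networks is known when measurements are independent, but network traffic has long memory. We determine which pairs (number of measurements, decision delay) are achievable as the error probability $\delta$ tends to $0$, with exact constants. We treat three admission criteria and two traffic models with independent slices. In both models, the controller knows the memory of the traffic only through a bound of order $t^{-\beta}$, $0<\beta<1$.

In a Gaussian model with known variance, $O(\log(1/\delta))$ measurements suffice, and they have to be spread over order $\log(1/\delta)^{1/\beta}$ slots. This trade-off is the same for all convex autocovariances below the bound that have a white-noise component, including independent noise. For fractional Gaussian noise, round-robin sampling asymptotically minimizes the delay.

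In a model of flows with heavy-tailed durations, bounded rates and busy/idle measurements, we find the trade-off for the worst traffic with given loads. Here the criteria separate exponentially. An available slice, if there is one, can be found in $O(\log(1/\delta))$ slots with high probability. Rejecting the flow, or finding the packing or the least loaded slice, takes a time polynomial in $1/\delta$. For generic loads the exponent is $1/(\beta J)$, where $J$ is the number of long flows needed to disguise the correct answer.

## I. Introduction

Before it places a new flow on a slice, an admission controller has to learn the slice loads from noisy and costly measurements. Lindståhl, Proutiere and Jonsson [1] formulated this task as a best arm identification problem. The controller must return, with error probability at most $\delta$, any available slice, the most loaded available slice (the *packing* slice), or the least loaded slice. For each criterion they computed the characteristic cost $T^\star(\boldsymbol\mu)\log(1/\delta)$, and they showed in simulations that adaptive sampling clearly beats round-robin sampling.

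Their analysis takes successive measurements to be independent. In measured traffic, correlations often decay like $t^{-\beta}$ with $\beta<1$ [2]–[4]. A slice can then look lighter or heavier than it is for a long time, and measuring it more often does not help. The question of [1] therefore splits in two: how many measurements does a reliable decision need, and how long does it take?

We answer both questions jointly, as $\delta\to0$, for two standard sources of long memory: Gaussian traffic [5] and Poisson flows with heavy-tailed durations [4]. The slices are independent and stationary. The dependence within a slice is unknown, apart from an upper bound. Our contributions are as follows.

1. **A sharp threshold.** We give an explicit function $\Gamma$ of the measurement budget and the delay budget. If $\Gamma>1$, our algorithm meets both budgets with probability tending to one, for all traffic in the model (Theorem 2). If $\Gamma<1$, every correct algorithm meets them with probability tending to zero (Theorem 1). In the Gaussian model, this converse holds for every convex autocovariance with a white-noise component. In the flow model it holds for memoryless traffic, which is therefore a worst case.

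2. **Adaptivity does not shorten the delay under fractional Gaussian noise.** Round-robin sampling is asymptotically delay-optimal for all three criteria. The optimal delay depends only on the hardest single comparison, and not on the number of slices (Proposition 2).

3. **An exponential separation between the criteria in the flow model.** When a slice is available, the any-available-slice criterion keeps a logarithmic delay. All other decisions need a delay polynomial in $1/\delta$ in the worst case. We find the exponent for generic loads (Propositions 3 and 4).

## II. Related work

**Stochastic bandits.** Garivier and Kaufmann [6] found the exact asymptotic cost of best arm identification with independent samples. Degenne and Koolen [7] treated several correct answers. Our function $\Gamma$ has their max–min form, with a different information measure. Planning an experiment from a short pilot phase goes back to Kiefer and Sacks [8].

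For dependent samples, Karthik et al. [9] obtain matching bounds for finite-state restless Markov arms, under a cap on the time between two visits to an arm; see also [10]. There the stopping time remains of order $\log(1/\delta)$. The closest work in spirit is that of Zadorozhnyi, Blanchard and Carpentier [11]. They study regret under a known polynomial mixing bound, use spaced samples, and find an additive penalty that does not grow with the number of arms. Their minimax bounds match up to logarithmic factors. To our knowledge, no exact fixed-confidence complexity was known under long-range dependence.

**Long-memory processes.** The Beta weights that are optimal for estimating a mean under long memory are due to Adenstedt [12]; see [13] for continuous time. We use the same distribution to place the measurements. Non-adaptive regression designs are studied in [14]. A Bayesian sequential test for one fully observed fractional Brownian motion is given in [15]. Our converses use two known ideas. The probability that a Gaussian process stays high is governed by a minimal energy [16]. Rare events in heavy-tailed traffic are caused by a minimal number of long flows [17].

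**Admission control.** Grossglauser and Tse [18], [19] analyze how estimation errors and estimator memory affect measurement-based schemes. They propose to track slow fluctuations of the traffic. We keep the objective of [1], a decision about the stationary loads, and ask for the limits that apply to all algorithms.

## III. Models: Dynamics, Admission Criteria, Cost and Delay

### A. Packet-level dynamics

There are $K\ge2$ slices. Measuring slice $k$ in slot $t$ returns $X_k(t)$. The processes $X_k$ are stationary and mutually independent, and they evolve whether or not they are measured. The load of slice $k$ is $\mu_k=\mathbb E X_k(t)$. The constants $\beta\in(0,1)$ and $c>0$ are known.

**Gaussian model.** Call an autocovariance $r$ *regular* if $r(t)\to0$ and the numbers $\pi_j=j\,(r(j-1)-2r(j)+r(j+1))$, $j\ge1$, are nonnegative, with $\pi_1>0$. Summation by parts then gives
$$r(t)=\sum_{j\ge1}\pi_j\,(1-t/j)_+ ,\qquad t\ge 0. \tag{1}$$
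Thus $r$ is convex and has a white-noise component of variance $\pi_1$. Examples are white noise, positively correlated AR(1) noise, and fractional Gaussian noise (fGn) with Hurst parameter $H\in(1/2,1)$.

The controller knows a regular *envelope* $\rho$ with $\rho(0)=\sigma^2$ and $\rho(t)\sim ct^{-\beta}$. An instance has $X_k(t)=\mu_k+G_k(t)$ with $\mu_k\in\mathbb R$. Here $G_k$ is a centered stationary Gaussian process, whose unknown autocovariance satisfies
$$r_k(0)=\sigma^2,\qquad r_k(t)\le\rho(t)\quad(t\ge1).$$
The instance is *regular* if every $r_k$ is. The fGn covariance is an admissible envelope, with $\beta=2-2H$ and $c=\sigma^2H(2H-1)$.

**Flow model.** In each slot, new flows start on slice $k$ according to a Poisson process with an unknown finite intensity $Q_k$ on pairs $(D,a)$. A flow stays active for $D\in\{1,2,\dots\}$ slots and has rate $a\in[0,R]$. The controller knows $R$, and knows that
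$$\int (D-t)_+\,dQ_k\le c\,t^{-\beta}\qquad(t\ge1). \tag{2}$$
The left side is the mean number of flows that are active in both slots $0$ and $t$.

Given the flows, the packet counts of different slots are independent and Poisson. Their mean is an unknown background rate $b_k\ge0$ plus the rates of the active flows. The measurement $X_k(t)$ is $1$ if the slot carries a packet and $0$ otherwise. We take $\mu_k\in(0,1)$. With $h(x)=-\log(1-x)$,
$$h(\mu_k)=b_k+\int(1-e^{-a})D\,dQ_k. \tag{3}$$
The instance is *memoryless* if all $Q_k=0$. This is the Bernoulli model of [1].

### B. Best slice identification problems

Slice $k$ is *available* if $\mu_k<\gamma$, for a known threshold $\gamma$ (in $(0,1)$ in the flow model). If no slice is available, the set of correct answers is $\mathcal C(\boldsymbol\mu)=\{0\}$, where $0$ stands for rejection. Otherwise, following [1], $\mathcal C(\boldsymbol\mu)$ consists of:

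1. all available slices (*any-available-slice*);
2. the most loaded available slices (*packing-slice*); or
3. the least loaded slices (*least-loaded-slice*).

We call $\boldsymbol\mu$ *nondegenerate* if $\mu_1,\dots,\mu_K,\gamma$ are distinct.

In each slot, an algorithm measures one slice or stays idle, based on its past observations and on internal randomness. It stops in slot $\tau$, after $M\le\tau$ measurements, and returns $\hat k$. We call $M$ the *cost* and $\tau$ the *delay*. The setting of [1] has $M=\tau$.

**Definition 1 ($\delta$-PC algorithms).** An algorithm is $\delta$-PC in a model if $\mathbb P(\tau<\infty,\ \hat k\notin\mathcal C(\boldsymbol\mu))\le\delta$ on every instance, and $\tau<\infty$ almost surely whenever $\boldsymbol\mu$ is nondegenerate.

Throughout, $L=\log(1/\delta)\ge1$. Limits are taken as $\delta\to0$ with the instance fixed.

## IV. Best arm identification with long memory

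### A. Lower bounds

**Notations.** Let $\Lambda$ be the probability simplex in $\mathbb R^K$, and let $\mathrm{Alt}(\ell)=\{\boldsymbol\lambda:\ell\notin\mathcal C(\boldsymbol\lambda)\}$. Let $\nu$ be the $\mathrm{Beta}(\frac{1+\beta}2,\frac{1+\beta}2)$ distribution. We use the classical identity (see [13])
$$\int_0^1\frac{\nu(dy)}{|x-y|^{\beta}}=\kappa:=\frac{\pi}{\cos(\pi\beta/2)\,\mathrm B(\frac{1+\beta}2,\frac{1+\beta}2)}\qquad\text{for all }x\in[0,1]. \tag{4}$$

Let $d$ be the Bernoulli KL-divergence, and let $d(x,\mathcal I)=\min_{u\in\mathcal I}d(x,u)$ for an interval $\mathcal I$. Set $\mathcal I_i(\lambda)=[\lambda,\,1-(1-\lambda)e^{-iR}]$. These are the loads that a slice of load $\lambda$ can appear to have when it carries $i$ additional flows.

Each model has a time scale $N$ and an information function $\Phi$:
$$\text{Gaussian:}\qquad N(y)=y^{1/\beta},\qquad \Phi(x,\lambda;m,s)=\frac{(x-\lambda)^2}{2(\sigma^2/m+\kappa c/s)},$$
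$$\text{Flow:}\qquad N(y)=e^{y/\beta},\qquad \Phi(x,\lambda;m,s)=\min_{i=0,1,2,\dots}\big\{is+m\,d(x,\mathcal I_i(\lambda))\big\}.$$
Here $m\ge0$ and $s>0$, and $\Phi=0$ when $m=0$. The pair $(m,s)$ stands for $mL$ measurements within $N(sL)$ slots. Define
$$\Gamma(\boldsymbol\mu;m,s)=\max_{\ell\in\{0,\dots,K\}}\ \max_{\boldsymbol w\in\Lambda}\ \inf_{\boldsymbol\lambda\in\mathrm{Alt}(\ell)}\ \sum_{k=1}^K\Phi(\mu_k,\lambda_k;w_km,s). \tag{5}$$

The maximum exists by upper semicontinuity. Both $\Phi$ and $\Gamma$ are nondecreasing and homogeneous of degree one in $(m,s)$. If $\boldsymbol\mu$ is nondegenerate and $m>0$, then $0<\Gamma<\infty$, because $\boldsymbol\mu$ is at a positive distance from $\mathrm{Alt}(\ell)$ for a correct $\ell$.

The two formulas express the same mechanism. The gap between $x$ and $\lambda$ can be explained partly by measurement noise, at a price proportional to $m$. The rest can be explained by a slow fluctuation that lasts for the whole window, at a price proportional to $s$. The function $\Phi$ is the cheapest total price.

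**Theorem 1 [Strong converse].** *Fix any of the three criteria. Consider a regular instance of the Gaussian model, or a memoryless instance of the flow model. If $m,s>0$ and $\Gamma(\boldsymbol\mu;m,s)<1$, then every family of $\delta$-PC algorithms satisfies*
$$\mathbb P\big(M\le mL,\ \tau\le N(sL)\big)\to0 .$$
*In the Gaussian model with all $r_k=\rho$, this holds even for algorithms that are only required to be $\delta$-PC for this known covariance.*

The proof is in Appendix A. The true autocovariances do not appear in $\Gamma$. With $O(L)$ measurements, the possibility of long memory is as expensive as its presence.

### B. Plan-and-Spread algorithm

The Plan-and-Spread (PaS) algorithm has two parameters. The ratio $\theta>0$ selects the point of the trade-off with $s/m=\theta$, and $\varepsilon>0$ is a slack. Let $\alpha=(1+\varepsilon)^{1/5}$ and
$$\Psi_\ell(\boldsymbol x,\boldsymbol w)=\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\ell)}\sum_k\Phi(x_k,\lambda_k;w_k,\theta).$$
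Round $j\ge1$ uses the numbers $L_j=2^{j-1}L$, $p_j=\lceil\sqrt{L_j}\rceil$ and $P_j=\lceil L_j^2\rceil+p_j$.

*Sampling rule.* A pilot phase measures the slices cyclically for $Kp_j$ slots and gives averages $\boldsymbol x$. The algorithm picks $(\ell,\boldsymbol w)$ maximizing $\Psi_\ell(\boldsymbol x,\boldsymbol w)$, and sets
$$B=\Big\lceil\min\Big\{\frac{\alpha^3L_j}{\Gamma(\boldsymbol x;1,\theta)},\,L_j^2\Big\}\Big\rceil,\qquad m_k=\lceil w_kB\rceil+p_j,\qquad n=\lceil N(\theta B)\rceil. \tag{6}$$
We call $(B,m_1,\dots,m_K)$ the *plan*. Counting slots from the end of the pilot, slice $k$ is then measured in the slots $t_1,\dots,t_{m_k}$, where
$$t_i=k+K\lfloor n\xi_i/K\rfloor\quad\text{(Gaussian)},\qquad t_i=k+(i-1)g_k\quad\text{(flow)}. \tag{7}$$
Here $\xi_i$ is the $(i-\frac12)/m_k$ quantile of $\nu$, and $g_k=K\lceil n/(Km_k)\rceil$. Different slices use different residues modulo $K$, so they never collide. Let $y_k=m_k^{-1}\sum_iX_k(t_i)$. A repeated slot is measured once and counted with its multiplicity.

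*Stopping rule.* In the Gaussian model, set
$$Z_k(\lambda)=\frac{(y_k-\lambda)^2}{2v_k},\qquad v_k=\frac1{m_k^2}\sum_{i,i'}\rho(|t_i-t_{i'}|).$$
In the flow model, let $q_k=-\log(c\,m_kg_k^{-\beta})$. Set $Z_k(\lambda)=\Phi(y_k,\lambda;m_k,q_k)$ if $q_k>0$, and $Z_k=0$ otherwise. The algorithm stops if
$$\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\ell)}\sum_kZ_k(\lambda_k)>f_j:=\alpha\Big[L+\log\big(2^jP_j^{K+1}\big)+K\log\Big(1+\frac{23}{\alpha-1}\Big)\Big]. \tag{8}$$

*Decision rule.* On stopping, the algorithm returns $\ell$.

> **Algorithm 1: Plan-and-Spread.** For $j=1,2,\dots$
> 1. Run the pilot and compute $\ell$ and the plan (6).
> 2. Measure in the slots (7).
> 3. If (8) holds, stop and return $\ell$.
> 4. Otherwise idle until the round has lasted $Kp_j+\lceil N(\theta P_j)\rceil+KP_j$ slots.

Step 4 makes the starting slot of every round deterministic.

**Theorem 2 [Achievability].** *In both models and for all three criteria, PaS is $\delta$-PC. On every instance with nondegenerate $\boldsymbol\mu$, with $T=1/\Gamma(\boldsymbol\mu;1,\theta)$,*
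$$\mathbb P\Big(M\le(1+\varepsilon)TL,\ \ \tau\le N\big((1+\varepsilon)\theta TL\big)\Big)\to1 .$$
*In the Gaussian model, $\mathbb EM$ and $\mathbb E\tau$ satisfy the same two bounds for all small $\delta$.*

The proof is in Appendix B. Suppose that $\Gamma(\boldsymbol\mu;m,s)>1$, and take $\theta=s/m$. Then $T<m$ by homogeneity, so PaS with a small $\varepsilon$ meets both budgets. On the nondegenerate instances of Theorem 1, the curve $\Gamma=1$ is therefore the exact boundary of what can be achieved.

## V. Consequences for the admission criteria

Let $\boldsymbol\mu$ be nondegenerate. To certify an answer $\ell$, one must compare a set $\mathcal T$ of slices with the threshold, and a set $\mathcal S$ of slices with slice $\ell$.

| Case | $\ell$ | $\mathcal T$ | $\mathcal S$ |
|---|---|---|---|
| No available slice | $0$ | all slices | $\emptyset$ |
| Any-available-slice | least loaded slice | $\{\ell\}$ | $\emptyset$ |
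| Packing-slice | packing slice | $\ell$ and the unavailable slices | other available slices |
| Least-loaded-slice | least loaded slice | $\{\ell\}$ | all other slices |

Let $T^\star(\boldsymbol\mu)$ be the characteristic cost for independent measurements [1], [7]. Its inverse is (5) with each summand replaced by $w_k$ times the Gaussian or Bernoulli KL-divergence. The following propositions are proved in Appendix C.

### A. Gaussian traffic

**Proposition 1 [Explicit region].** *In the Gaussian model, $\Gamma(\boldsymbol\mu;m,s)\ge1$ if and only if there are $m_k\ge0$ with sum $m$ such that the numbers $V_k=\sigma^2/m_k+\kappa c/s$ satisfy*
$$2V_k\le(\mu_k-\gamma)^2\quad(k\in\mathcal T),\qquad 2(V_k+V_\ell)\le(\mu_k-\mu_\ell)^2\quad(k\in\mathcal S).$$
*Over this region, the infimum of $m$ is $T^\star(\boldsymbol\mu)$, and the infimum of $s$ is*
$$s_0=\kappa c\,\max\Big\{\max_{k\in\mathcal T}\frac2{(\mu_k-\gamma)^2},\ \max_{k\in\mathcal S}\frac4{(\mu_k-\mu_\ell)^2}\Big\}.$$

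For the any-available-slice criterion with an available slice, the boundary is $T^\star/m+s_0/s=1$. Spending $x>1$ times the minimal cost then gives $(x/(x-1))^{1/\beta}$ times the minimal delay. For $\beta=1/2$, twice the minimal cost gives four times the minimal delay.

The next result puts no limit on the number of measurements, so it covers the objective $\mathbb E\tau$ of [1].

**Proposition 2 [Round-robin sampling is optimal].** *Let $\rho$ be the fGn covariance and let all $r_k=\rho$. Every family of $\delta$-PC algorithms satisfies $\liminf\mathbb E\tau/(s_0L)^{1/\beta}\ge1$. This holds even if the algorithms know the covariance and observe all slices in every slot. Round-robin sampling, with a $\delta$-PC stopping rule that does not depend on $\boldsymbol\mu$, achieves $\mathbb E\tau\sim(s_0L)^{1/\beta}$.*

### B. Flows with heavy-tailed durations

Here too, long memory need not increase the cost. Every term with $i\ge1$ in $\Phi(\cdot,\cdot\,;w_k,\theta)$ is at least $\theta$. Hence $T=T^\star(\boldsymbol\mu)$ as soon as $\theta\ge1/T^\star(\boldsymbol\mu)$.

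The delay behaves differently, because a few long flows can make a slice look heavier but cannot make it look lighter. Let $\Delta$ be the smallest of the following gaps:

- $h(\mu_k)-h(\gamma)$, for unavailable $k\in\mathcal T$;
- $|h(\mu_k)-h(\mu_\ell)|$, for $k\in\mathcal S$.

**Proposition 3 [Rejection, packing-slice, least-loaded-slice].** *In the flow model, suppose that no slice is available, or that the criterion is packing-slice or least-loaded-slice. Let $J=\lfloor\Delta/R\rfloor+1$.*

*(i) On the memoryless instance with loads $\boldsymbol\mu$, every $\delta$-PC algorithm satisfies*
$$\mathbb P(\tau\le n)\le C\,\delta\,n^{\beta J}\qquad\text{for all }n\ge1,$$
*where $C$ does not depend on $n$, $\delta$ or the algorithm. This holds even if the algorithm sees the packet counts of all slices in every slot.*

*(ii) Suppose that $\Delta/R$ is not an integer and that $\theta$ is small enough, depending on $\boldsymbol\mu$. On every instance with loads $\boldsymbol\mu$, PaS satisfies $M=O(L)$ and $\tau\le\delta^{-(1+\varepsilon)/(\beta J)}$ with probability tending to one.*

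**Proposition 4 [Any-available-slice].** *In the flow model, for every $\varepsilon>0$, the any-available-slice problem has a $\delta$-PC algorithm with the following property. On every nondegenerate instance with $\mu_\star=\min_k\mu_k<\gamma$, with probability tending to one,*
$$M\le(1+\varepsilon)L/d(\mu_\star,\gamma)\qquad\text{and}\qquad\tau=O(L).$$

Proposition 3(i) also shows the effect of ignoring long memory. The Track-and-Stop algorithm of [1] stops within $O(L)$ slots on memoryless instances. Its worst-case error probability in the flow model is therefore at least of order $\log(1/\delta)^{-\beta J}$, far above its target $\delta$.

## VI. Conclusions

In both models, long memory leaves the minimal measurement cost unchanged and raises the time needed to decide. We found the exact asymptotic trade-off between the two. Under fGn, adaptive sampling gives no first-order gain in delay. With heavy-tailed flows, the choice of admission criterion decides whether the worst-case delay is logarithmic or polynomial in $1/\delta$.

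The results concern stationary loads and small $\delta$, and they require a known bound on the memory. In the flow model, our converse identifies the worst traffic with given loads. Whether bursty instances can be decided faster remains open.

## Appendix A. Lower bound proofs

### A. Reduction to one event

For $m'\ge m$ we have $\Gamma(\boldsymbol\mu;m',s)\le(m'/m)\Gamma(\boldsymbol\mu;m,s)$. So we can fix $m'>m$ with $\Gamma(\boldsymbol\mu;m',s)<1$. Let $n=\lceil N(sL)\rceil$, and let $M_k$ be the number of measurements of slice $k$.

Round each $M_k/L$ up to a positive multiple of $(m'-m)/K$. This covers the event in Theorem 1 by finitely many events
$$A=\{\tau\le n,\ \hat k=\ell,\ M_k\le m_kL\text{ for all }k\},\qquad m_k>0,\quad\sum_km_k\le m'.$$
The list of tuples $(\ell,m_1,\dots,m_K)$ does not depend on $\delta$. It suffices to show $\mathbb P(A)\to0$ for each tuple.

By (5), there is $\boldsymbol\lambda\in\mathrm{Alt}(\ell)$ with
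$$\Phi_0:=\sum_k\Phi(\mu_k,\lambda_k;m_k,s)<1 .$$
Abort the algorithm just before it would exceed one of the limits in $A$. This does not change $A$.

For each $\eta\in(0,1)$ and all small $\delta$, we construct an instance with loads $\boldsymbol\lambda$ whose law $\mathbb P'$ satisfies
$$\mathbb P'(A)\ge e^{-(\Phi_0+O(\eta))L}\,\big(\mathbb P(A)-o(1)\big). \tag{9}$$
The constant in $O(\eta)$ does not depend on $\delta$. The answer $\ell$ is wrong for $\boldsymbol\lambda$, so $\mathbb P'(A)\le e^{-L}$. For small $\eta$, (9) then gives $\mathbb P(A)\to0$.

We will use the following elementary bound. If $\mathcal L$ is the log-likelihood ratio of the observed history under two laws $\mathbb P_1$ and $\mathbb P_2$, then for all $z$,
$$\mathbb P_1(A)\le e^z\,\mathbb P_2(A)+\mathbb P_1(\mathcal L>z). \tag{10}$$

### B. Proof of Theorem 1 in the Gaussian model

For a Gaussian process whose covariance matrix on a finite set $S$ is $\Sigma_S$, write $\|f\|_S^2=f_S^\top\Sigma_S^{-1}f_S$.

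**Lemma 1.** *Let $\mathbb P_f$ be the law of the history when $X_k=f_k+G_k^\circ$. Here the $f_k$ are deterministic sequences, and the $G_k^\circ$ are independent centered Gaussian processes with nonsingular covariance matrices. Consider an algorithm with a bounded horizon, and let $S_k$ be the set of slots in which it measures slice $k$. If always $\sum_k\|f_k-f'_k\|_{S_k}^2\le2I$, then for all $z>0$,*
$$\mathbb P_f(A)\le e^{I+z}\,\mathbb P_{f'}(A)+2I/z^2 .$$

*Proof.* The sampling decisions depend only on the past history. Given that history, the next observation is therefore Gaussian, with mean and variance given by the usual regression formulas. The variance is the same under both laws.

Let $e_i$ be the difference of the two conditional means of the $i$th observation, divided by the conditional standard deviation. Under $\mathbb P_f$, the ratio $\mathcal L$ equals $\frac12\sum_ie_i^2$ plus a martingale with predictable quadratic variation $\sum_ie_i^2$. The Cholesky factorization gives $\sum_ie_i^2=\sum_k\|f_k-f_k'\|^2_{S_k}\le2I$. Now apply (10) and Chebyshev's inequality. ∎

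**Lemma 2.** *For a regular autocovariance $r$ and a finite set $S$,*
$$\|\mathbf 1\|_S^2\le|S|/r(0),\qquad\|f\|_S^2\le|S|\max_{t\in S}f(t)^2/\pi_1 .$$

*Proof.* The second bound follows from $\Sigma_S\succeq\pi_1\mathrm{Id}$. For the first, we use $\|\mathbf 1\|_S^{-2}=\min\{a^\top\Sigma_Sa:\sum_ta_t=1\}$.

Cut $\mathbb Z$ into blocks of length $j$, with a uniformly random offset. Then $(1-|t-t'|/j)_+$ is the probability that $t$ and $t'$ lie in the same block. At most $|S|$ blocks meet $S$. By Cauchy–Schwarz, the squared block sums of $a$ add up to at least $1/|S|$. Now (1) gives $a^\top\Sigma_Sa\ge\sum_j\pi_j/|S|=r(0)/|S|$. ∎

Next we extract the slow part of the envelope. For $\zeta\in(0,1)$, let $j_0=\lceil\zeta n\rceil$. Let $\rho_U$ be the sum of the terms $j>j_0$ in the expansion (1) of $\rho$. Let $U$ be a centered stationary Gaussian process with autocovariance $\rho_U$.

**Lemma 3.** *For fixed $\zeta$, $\rho_U(0)=O(n^{-\beta})$. Moreover, given $u\in\mathbb R$ and $\eta>0$, for every small enough $\zeta$ and all large $n$,*
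$$\mathbb P\Big(\max_{1\le t\le n}|U(t)-u|\le\eta\Big)\ge\frac12\exp\Big(-(1+\eta)\frac{u^2n^\beta}{2\kappa c}\Big).$$

*Proof.* The sequence $\rho_U$ equals $\rho$ for $t\ge j_0$ and is affine on $[0,j_0+1]$. Since $\rho$ is convex, the monotone density theorem gives $\rho(j)-\rho(j+1)\sim\beta cj^{-\beta-1}$. Hence
$$n^\beta\rho_U(t)/c-\chi_\zeta(t/n)\to0\quad\text{uniformly in }0\le t\le n,$$
where $\chi_\zeta(x)=x^{-\beta}$ for $x\ge\zeta$, extended to $[0,\zeta]$ by its tangent at $\zeta$. This proves the first claim.

Let $Y=\sum_{t=1}^n\nu((\frac{t-1}n,\frac tn])\,U(t)$ and $\varphi_\zeta(x)=\int\chi_\zeta(|x-y|)\,\nu(dy)$. Then $n^\beta\,\mathrm{Cov}(Y,U(t))/c-\varphi_\zeta(t/n)\to0$ uniformly in $1\le t\le n$.

As $\zeta\downarrow0$, the continuous functions $\varphi_\zeta$ increase to $\kappa$ on $[0,1]$, by (4). The convergence is uniform by Dini's theorem. So for small $\zeta$ and large $n$, all the covariances $\mathrm{Cov}(Y,U(t))$ equal $\kappa cn^{-\beta}$ up to a factor as close to $1$ as we wish. The same holds for their weighted average, which is $\mathrm{Var}\,Y$.

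Write $U(t)=a_tY+U^\perp(t)$ with $U^\perp$ independent of $Y$. The coefficients $a_t$ are uniformly close to $1$. Thus the event in the lemma holds whenever $|Y-u|\le\eta/4$ and $\max_t|U^\perp(t)|\le\eta/4$.

The second condition has probability tending to one, by a union bound and $\mathrm{Var}\,U^\perp(t)=O(n^{-\beta})$. For the first, a Gaussian shift and symmetry give
$$\mathbb P(|Y-u|\le\eta/4)\ge e^{-u^2/(2\mathrm{Var}\,Y)}\,\mathbb P(|Y|\le\eta/4),$$
and the last probability tends to one. ∎

*The confusing instance.* For each slice, we write the true noise as $G^\circ+W$ and the alternative noise as $G^\circ+U+W'$. All summands are independent centered stationary Gaussian processes.

If $r_k=\rho$, give $G^\circ$ the autocovariance $\rho-\rho_U$, give $W$ the autocovariance $\rho_U$, and take $W'=0$. The alternative noise then also has autocovariance $\rho$. This covers the last claim of the theorem.

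Otherwise, expand $r_k$ as in (1). Let $j_1=\lceil\sqrt n\rceil$, and give $G^\circ$ the autocovariance
$$r^\circ(t)=(1-n^{-\beta/4})\sum_{j\le j_1}\pi_j(1-t/j)_+ .$$
Give $W$ the autocovariance $r_k-r^\circ$, which is again a nonnegative combination of the terms in (1). Since $\sum_{j>j_1}\pi_j\le2\rho(\lfloor j_1/2\rfloor)=O(n^{-\beta/2})$, we have
$$\sigma^2n^{-\beta/4}\le\mathrm{Var}\,W=O(n^{-\beta/4}).$$
Let $W'$ be white noise of variance $\mathrm{Var}\,W-\rho_U(0)$, which is positive for large $n$.

The alternative noise has variance $\sigma^2$. It also respects the envelope:

- At lags $t\ge j_1$, its autocovariance is $\rho_U(t)\le\rho(t)$.
- At lags $1\le t<j_1$, it is at most $(1-n^{-\beta/4})\rho(t)+\rho_U(0)$. This is at most $\rho(t)$ for large $n$, because $n^{-\beta/4}\rho(j_1)$ is of order $n^{-3\beta/4}$ while $\rho_U(0)=O(n^{-\beta})$.

In both cases, $G^\circ$ is regular, its variance tends to $\sigma^2$, and its white-noise component is bounded below. A union bound shows that $\max_{t\le n}|W(t)|$ and $\max_{t\le n}|W'(t)|$ tend to zero in probability.

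*Change of measure.* Let $u_k=(\mu_k-\lambda_k)\dfrac{\kappa c/s}{\sigma^2/m_k+\kappa c/s}$. Then $\Phi_0=\Phi_1+\Phi_2$, where
$$\Phi_1=\sum_k\frac{m_k(\mu_k-\lambda_k-u_k)^2}{2\sigma^2},\qquad\Phi_2=\sum_k\frac{s\,u_k^2}{2\kappa c}.$$
Choose $\zeta$ so that Lemma 3 applies to every $u_k$.

Condition the true instance on $W$. There is a realization $f_k=\mu_k+W_k$ with $\max_{k,\,t\le n}|W_k(t)|\le\eta$ and $\mathbb P_f(A)\ge\mathbb P(A)-o(1)$.

In the alternative, let $f'_k=\lambda_k+U_k+W'_k$. Let $\mathcal E$ be the event that $|f_k'(t)-\lambda_k-u_k|\le2\eta$ for all $k$ and $t\le n$. Since $n^\beta\sim sL$, Lemma 3 gives $\mathbb P'(\mathcal E)\ge e^{-(\Phi_2+O(\eta))L}$.

On $\mathcal E$, the difference $f_k-f'_k$ is within $3\eta$ of the constant $\mu_k-\lambda_k-u_k$. Since $|S_k|\le m_kL$, Lemma 2 and the triangle inequality give
$$\sum_k\|f_k-f'_k\|_{S_k}^2\le2(\Phi_1+O(\eta))L .$$
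By Lemma 1 with $z=\eta L$, uniformly on $\mathcal E$,
$$\mathbb P_{f'}(A)\ge e^{-(\Phi_1+O(\eta))L}\big(\mathbb P(A)-o(1)\big).$$
Integrating over $\mathcal E$ proves (9). ∎

### C. Proof of Theorem 1 in the flow model

Choose integers $i_k\ge0$ and points $u_k\in\mathcal I_{i_k}(\lambda_k)$ with $\Phi_0=\sum_k\big(i_ks+m_kd(\mu_k,u_k)\big)$. Write $h(u_k)=h(\lambda_k)+i_ka_k$ with $a_k\in[0,R]$.

Let $Q'_k$ be a point mass of weight $z_n=c(2n)^{-1-\beta}$ at $(D,a)=(2n,a_k)$. It satisfies (2). Take the background rate
$$b'_k=h(\lambda_k)-2nz_n(1-e^{-a_k}), \tag{11}$$
which is positive for large $n$. By (3), this instance has loads $\boldsymbol\lambda$.

Let $\mathcal E$ be the event that, on each slice $k$, exactly $i_k$ flows are active throughout the slots $1,\dots,n$, and no other flow is active in any of them. There are $n+1$ starting slots for which a flow covers this window, and $3n-1$ for which it meets the window. Therefore
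$$\mathbb P'(\mathcal E)=\prod_ke^{-(3n-1)z_n}\frac{((n+1)z_n)^{i_k}}{i_k!}\ge C_0\,n^{-\beta\sum_ki_k} \tag{12}$$
for a constant $C_0>0$. Recall that $n^\beta\sim e^{sL}$.

Given $\mathcal E$, the observations of slice $k$ in the window are independent Bernoulli variables. Their mean $u'_k$ satisfies $h(u_k')=b'_k+i_ka_k$, so $u'_k\to u_k\in(0,1)$.

Under $\mathbb P$, the log-likelihood ratio of $\mathbb P$ against $\mathbb P'(\cdot\mid\mathcal E)$ is $\sum_kM_kd(\mu_k,u'_k)$ plus a martingale of variance $O(L)$. Apply (10) with $z=(\sum_km_kd(\mu_k,u_k)+\eta)L$, and multiply by (12). This gives (9). ∎

## Appendix B. Upper bound proof and correctness of PaS

### A. Three lemmas

**Lemma 4.** *For a fixed round and a fixed plan, on every instance, $\mathbb P(Z_k(\mu_k)>z)\le23e^{-z}$ for all $z\ge0$.*

*Proof.* In the Gaussian model, $y_k-\mu_k$ is centered Gaussian with variance at most $v_k$. This gives the bound $2e^{-z}$.

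In the flow model, drop the index $k$. Call a flow *long* if it is active in at least two of the sampled slots, and let $E$ be the number of long flows. A long flow is active in two consecutive sampled slots. By (2), $E$ is Poisson with mean at most $cmg^{-\beta}=e^{-q}$. Hence $\mathbb P(E=i)\le e^{-iq}/i!$.

Every other flow affects at most one sampled slot. Given the long flows, the observations are therefore independent. A sampled slot $t$ is idle with conditional probability $\omega_te^{-A_t}$. Here $A_t\in[0,ER]$ is the total rate of the long flows active at $t$, and $\omega_t$ is the constant with $\omega_t\,\mathbb Ee^{-A_t}=1-\mu$.

A long flow active at $t$ is also active at $t-g$ or $t+g$. So $\mathbb Ee^{-A_t}\ge\exp(-2cg^{-\beta})$. The conditional idle probability thus lies between
$$(1-\mu)e^{-ER}\qquad\text{and}\qquad(1-\mu)\exp(2cg^{-\beta}).$$

By the upper bound, for $\vartheta\ge0$ the conditional expectation of $e^{-\vartheta X(t)}$ is at most $\exp(2cg^{-\beta})$ times its value for a Bernoulli($\mu$) variable. Chernoff's bound gives, for any $m$ and $g$,
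$$\mathbb P\big(y<\mu,\ m\,d(y,\mu)>z\mid\text{long flows}\big)\le\exp(2cmg^{-\beta}-z). \tag{13}$$

By the lower bound, all conditional means are at most the right endpoint of $\mathcal I_E(\mu)$. The usual Chernoff bound therefore applies above that endpoint. We may assume $q>0$, since otherwise $Z=0$. The two tails together give, for all real $z$,
$$\mathbb P\big(m\,d(y,\mathcal I_E(\mu))>z\mid E\big)\le(1+e^2)e^{-z}.$$
Finally, $Z(\mu)\le Eq+m\,d(y,\mathcal I_E(\mu))$. Hence
$$\mathbb P(Z(\mu)>z)\le\sum_{i\ge0}\frac{e^{-iq}}{i!}(1+e^2)e^{-(z-iq)}=e(1+e^2)e^{-z}\le23e^{-z}.\qquad∎$$

**Lemma 5.** *In the Gaussian model, if $n\to\infty$ and $m_k=o(n^{(1+\beta)/2})$, then $v_k\le\sigma^2/m_k+(1+o(1))\kappa cn^{-\beta}$.*

*Proof.* An interval of length $l$ has $\nu$-mass $O(l^{(1+\beta)/2})$. So consecutive quantiles are at least a constant times $m_k^{-2/(1+\beta)}$ apart, and $n|\xi_i-\xi_{i'}|\to\infty$ uniformly over $i\ne i'$. It follows that
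$$\rho(|t_i-t_{i'}|)\le(1+o(1))\,cn^{-\beta}|\xi_i-\xi_{i'}|^{-\beta}\qquad(i\ne i').$$

Fix $i$. To each $i'\neq i$, attach the interval between $\xi_{i'}$ and the neighboring quantile on the side of $\xi_i$. These intervals are disjoint and have mass $1/m_k$. Each point of such an interval is closer to $\xi_i$ than $\xi_{i'}$ is. By (4),
$$\frac1{m_k}\sum_{i'\ne i}|\xi_i-\xi_{i'}|^{-\beta}\le\kappa .$$
Average over $i$, and add the diagonal term $\sigma^2/m_k$. ∎

**Lemma 6.** *As $\boldsymbol x\to\boldsymbol\mu$, we have $\Psi_\ell(\boldsymbol x,\boldsymbol w)\to\Psi_\ell(\boldsymbol\mu,\boldsymbol w)$ uniformly in $(\ell,\boldsymbol w)$.*

*Proof.* Evaluating at one fixed $\boldsymbol\lambda\in\mathrm{Alt}(\ell)$ shows that $\Psi_\ell(\boldsymbol\mu,\boldsymbol w)$ is bounded in $\boldsymbol w$.

In the Gaussian model, $\sqrt{\Psi_\ell}$ is a weighted Euclidean distance from $\boldsymbol x$ to $\mathrm{Alt}(\ell)$, with weights at most $1/(2\sigma^2)$. It is therefore uniformly Lipschitz in $\boldsymbol x$.

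In the flow model, let $\mathrm{Ent}$ be the binary entropy. Then $d(x,u)+\mathrm{Ent}(x)=-x\log u-(1-x)\log(1-u)$. Replacing $\mu_k$ by $x_k$ changes this expression by a factor $1+o(1)$, uniformly in $u$. The same is then true of $\Psi_\ell(\boldsymbol x,\boldsymbol w)+\sum_kw_k\mathrm{Ent}(x_k)$, and $\mathrm{Ent}$ is continuous. ∎

### B. Proof of Theorem 2

*Error probability.* The plan depends on the pilot, which is correlated with the later measurements. We handle this by a union bound over the at most $P_j^{K+1}$ plans of round $j$.

For a fixed plan, the variables $Z_k(\mu_k)$ are independent. Lemma 4 gives $\mathbb Ee^{Z_k(\mu_k)/\alpha}\le1+23/(\alpha-1)$. Hence
$$\mathbb P\Big(\sum_kZ_k(\mu_k)>f\Big)\le\Big(1+\frac{23}{\alpha-1}\Big)^Ke^{-f/\alpha}. \tag{14}$$
If round $j$ returns a wrong answer $\ell$, then $\boldsymbol\mu\in\mathrm{Alt}(\ell)$. By (8), $\sum_kZ_k(\mu_k)>f_j$ for some plan. This has probability at most $\delta2^{-j}$. Summing over $j$ gives $\delta$.

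*Success of a round.* Let $\boldsymbol\mu$ be nondegenerate. In this step, asymptotic notation refers to $L_j\to\infty$. Note that $f_j\le(\alpha+o(1))L_j$.

By Lemma 6, there is $\eta>0$ with the following property. If $\boldsymbol x$ and $\boldsymbol y$ are within $\eta$ of $\boldsymbol\mu$ in the sup norm, then the pair $(\ell,\boldsymbol w)$ chosen from $\boldsymbol x$ satisfies
$$\frac1{\alpha T}\le\Gamma(\boldsymbol x;1,\theta)\le\frac\alpha T,\qquad\Psi_\ell(\boldsymbol y,\boldsymbol w)\ge\frac{\Gamma(\boldsymbol x;1,\theta)}\alpha. \tag{15}$$

Call round $j$ *good* if $\|\boldsymbol x-\boldsymbol\mu\|_\infty\le\eta$, and $Z_k(\mu_k)\le L_j^{1/4}$ for all slices and all plans. This event is determined by the traffic, whether or not the round is reached.

Consider a good round with $L_j$ large. The cap in (6) is inactive, and $\alpha^2TL_j\le B\le\alpha^4TL_j+1$. We claim that $\|\boldsymbol y-\boldsymbol\mu\|_\infty\le\eta$ and that, uniformly in $\lambda$,
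$$Z_k(\lambda)\ge(1-o(1))\,B\,\Phi(y_k,\lambda;w_k,\theta). \tag{16}$$

- In the Gaussian model, $n^\beta\ge\theta B$ and $m_k=O(n^\beta)$, so Lemma 5 applies. With $m_k\ge w_kB$, it gives (16). With $m_k\ge p_j$, it gives $v_k=O(L_j^{-1/2})$, and so $(y_k-\mu_k)^2=O(L_j^{-1/4})$.
- In the flow model, $g_k\ge n/m_k$ gives $q_k\ge\theta B-O(\log B)$. Monotonicity and homogeneity of $\Phi$ give (16). Since $q_k>L_j^{1/4}$, the minimum defining $Z_k(\mu_k)$ is attained at $i=0$. Hence $d(y_k,\mu_k)\le L_j^{-1/4}$.

By (6), (15) and (16), the left side of (8) is at least $(1-o(1))\alpha^2L_j$, which exceeds $f_j$. So once $L_j$ is large, the algorithm stops in any good round that it reaches.

*Probability of a good round.* In both models, the autocovariance of $X_k$ is at most a constant times $t^{-\beta}$. In the flow model, this follows from (2) and the identity
$$\mathbb P\big(X_k(0)=X_k(t)=0\big)=(1-\mu_k)^2\exp\int(1-e^{-a})^2(D-t)_+\,dQ_k .$$
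So the pilot averages have variance $O(L_j^{-\beta/2})$. By Chebyshev's inequality and Lemma 4, round $j$ is not good with probability at most
$$O(L_j^{-\beta/2})+23KP_j^{K+1}\exp(-L_j^{1/4}).$$
This tends to zero as $L_j\to\infty$. Letting $j\to\infty$ shows that $\tau<\infty$ almost surely. Thus PaS is $\delta$-PC.

*Cost and delay.* As $\delta\to0$, the first round is good with probability tending to one. In that case,
$$M\le\alpha^4TL+o(L),\qquad\tau\le N\big(\theta(\alpha^4TL+1)\big)+O(L).$$
Since $\alpha^5=1+\varepsilon$ and $N$ is superlinear, the stated bounds follow.

In the Gaussian model, the pilot averages have Gaussian tails. The probability that round $j$ is not good then decays faster than any power of $L_j$, while the round lasts $O(L_j^{2/\beta})$ slots. Round $j+1$ is reached only if round $j$ is not good. So the event that the first round is not good contributes $o(1)$ to $\mathbb E\tau$ and to $\mathbb EM$. ∎

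## Appendix C. Proofs for the admission criteria

We use two facts about the table in Section V. First, $\ell$ remains correct as long as all the comparisons listed in $\mathcal T$ and $\mathcal S$ keep their strict order. Second, $\ell$ becomes wrong if one of them is just reversed. This means moving a slice of $\mathcal T$ just across $\gamma$, or moving a slice of $\mathcal S$ and slice $\ell$ just past each other at a point between their loads.

### A. Proof of Proposition 1

By these two facts, $\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\ell)}\sum_k(\mu_k-\lambda_k)^2/(2V_k)$ is the smallest of the numbers
$$\frac{(\mu_k-\gamma)^2}{2V_k}\quad(k\in\mathcal T),\qquad\frac{(\mu_k-\mu_\ell)^2}{2(V_k+V_\ell)}\quad(k\in\mathcal S).$$
Wrong answers contribute $0$ to (5). Under the any-available-slice criterion, the best correct answer is the one farthest from $\gamma$. This gives the region. Letting $s\to\infty$, or all $m_k\to\infty$, gives the two infima. ∎

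Taking all $V_k$ equal also shows that, for the Euclidean distance,
$$\max_{\ell'}\ \mathrm{dist}\big(\boldsymbol\mu,\mathrm{Alt}(\ell')\big)^2=2\kappa c/s_0. \tag{17}$$

### B. Proof of Proposition 2

*Lower bound.* The fGn covariance is $\rho(|t-t'|)=c\int_{t-1}^t\int_{t'-1}^{t'}|x-y|^{-\beta}\,dx\,dy$. Take real weights $a$ on $\{1,\dots,n\}$ with sum one. After rescaling, $a^\top\Sigma a$ is $cn^{-\beta}$ times the energy of a signed measure of mass one on $[0,1]$, for the positive definite kernel $|x-y|^{-\beta}$.

By (4), this measure has mutual energy $\kappa$ with $\nu$, and $\nu$ has energy $\kappa$. Cauchy–Schwarz gives $a^\top\Sigma a\ge\kappa cn^{-\beta}$. Hence $\|\mathbf 1\|_S^2\le n^\beta/(\kappa c)$ for all $S\subseteq\{1,\dots,n\}$.

Let $s<s_0$ and $n=\lfloor(sL)^{1/\beta}\rfloor$. By (17), every answer $\ell'$ has some $\boldsymbol\lambda\in\mathrm{Alt}(\ell')$ with $\phi:=s\|\boldsymbol\mu-\boldsymbol\lambda\|_2^2/(2\kappa c)<1$. The proof of Lemma 1 allows several measurements per slot. Applying it with $I=\phi L$ and $z=(1-\phi)L/2$ gives $\mathbb P(\tau\le n,\ \hat k=\ell')\to0$. So $\mathbb P(\tau\le n)\to0$, and the lower bound follows by letting $s\uparrow s_0$.

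*Upper bound.* Measure slice $k$ in every slot congruent to $k$ modulo $K$. For each $n\ge1$, compute in slot $n+K$ the statistics $Z_k$ from the slots (7), with $m_k=\lceil n^{(1+3\beta)/4}\rceil$. Let $\alpha=1+L^{-1/2}$. Stop and return $\ell'$ as soon as some answer $\ell'$ satisfies
$$\inf_{\boldsymbol\lambda\in\mathrm{Alt}(\ell')}\sum_kZ_k(\lambda_k)>\alpha\Big[L+\log(2n^2)+K\log\Big(1+\frac{23}{\alpha-1}\Big)\Big].$$
By (14), the error probability is at most $\sum_n\delta/(2n^2)\le\delta$.

Since $\beta<(1+3\beta)/4<(1+\beta)/2$, Lemma 5 gives $v_k\le(1+o(1))\kappa cn^{-\beta}$. Fix $s>s_0$. Uniformly over $n\ge(sL)^{1/\beta}$, the threshold is at most $(1+o(1))n^\beta/s$. By (17), the rule then stops whenever $\boldsymbol y$ lies in a small fixed neighborhood of $\boldsymbol\mu$.

For these $n$ we get $\mathbb P(\tau>n+K)\le2Ke^{-C_1n^\beta}$, with a constant $C_1>0$. For fixed $\delta$, the same bound holds for all large $n$, so $\tau<\infty$ almost surely. Summing over $n$ gives $\mathbb E\tau\le(sL)^{1/\beta}+O(1)$. Let $s\downarrow s_0$. ∎

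### C. Proof of Proposition 3

(i) The correct answer $\ell$ is unique in these cases. Take a comparison that attains $\Delta$, and let $k$ be the slice on its higher side. Lower the load of $k$ to a value $\lambda_k>0$ that just reverses this comparison, with
$$\Delta<h(\mu_k)-h(\lambda_k)<JR .$$
Leave the other slices unchanged. Then $\boldsymbol\lambda\in\mathrm{Alt}(\ell)$.

Use the instance of Appendix A-C with $i_k=J$, and with no flows on the other slices. Choose $a_k\in[0,R]$ so that
$$Ja_k-2nz_n(1-e^{-a_k})=h(\mu_k)-h(\lambda_k).$$
For large $n$, the intermediate value theorem gives a solution.

By (11), $b'_k+Ja_k=h(\mu_k)$. Given $\mathcal E$, the packet counts in the slots $1,\dots,n$ therefore have exactly the law of the memoryless instance. By (12),
$$\delta\ge\mathbb P'(\tau\le n,\ \hat k=\ell)\ge C_0n^{-\beta J}\,\mathbb P(\tau\le n,\ \hat k=\ell).$$
The other answers have probability at most $\delta$ under $\mathbb P$. This proves the claim for large $n$. It extends to all $n$ by monotonicity, after enlarging $C$.

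(ii) Since $\Delta/R$ is not an integer, we can choose $\eta>0$ with $(J-1)R+2\eta<\Delta$. If $\ell\ne0$, we also require $\eta<h(\gamma)-h(\mu_\ell)$.

Let $\boldsymbol\lambda\in\mathrm{Alt}(\ell)$, and let $i_k\le J-1$ for all $k$. Suppose that every $h(\mu_k)$ were within $\eta$ of the interval $[h(\lambda_k),h(\lambda_k)+i_kR]$. Then
$$h(\mu_k)-(J-1)R-\eta\le h(\lambda_k)\le h(\mu_k)+\eta\qquad\text{for all }k.$$
All comparisons would keep their strict order, which contradicts $\boldsymbol\lambda\in\mathrm{Alt}(\ell)$.

Hence $d(\mu_k,\mathcal I_{i_k}(\lambda_k))\ge d_0$ for some $k$, where $d_0>0$ depends only on $\boldsymbol\mu$ and $\eta$. Uniform weights now give $\Gamma(\boldsymbol\mu;1,\theta)\ge\min\{\theta J,\,d_0/K\}$. For $\theta\le d_0/(KJ)$ we get $\theta T\le1/J$, and Theorem 2 applies. ∎

### D. Proof of Proposition 4

Let $\alpha=(1+\varepsilon)^{1/5}$. Run the pilot of the first round, and let $k$ minimize $x_k$. If $x_k<\gamma$, set $m=\lceil\alpha^3L/d(x_k,\gamma)\rceil$. Let $g$ be the smallest positive integer with
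$$2cg^{-\beta}\le(\alpha^{-1}-\alpha^{-2})\,d(x_k,\gamma).$$
If $m,g\le L^2$, measure slice $k$ in $m$ slots spaced $g$ apart, and let $y$ be the average. Return $k$ if
$$y<\gamma\qquad\text{and}\qquad m\big(d(y,\gamma)-2cg^{-\beta}\big)>L+\log(2KL^4).$$
In all other cases, wait until a fixed later slot and run PaS with confidence $\delta/2$.

If $\mu_k\ge\gamma>y$, then $d(y,\mu_k)\ge d(y,\gamma)$. By (13) and a union bound over the at most $KL^4$ triples $(k,m,g)$, the first stage errs with probability at most $\delta/2$. The whole algorithm is thus $\delta$-PC.

Now let $\mu_\star<\gamma$. With probability tending to one, $k$ is the least loaded slice and $x_k$ is as close to $\mu_\star$ as we wish. Then $g$ lies in a fixed finite set, and $m$ is of order $L$, with $m\le\alpha^4L/d(\mu_\star,\gamma)$.

For each fixed $g$, the averages of the subsampled stationary sequence converge almost surely, by Birkhoff's theorem. The limit is $\mu_\star$, because their variance tends to zero. By stationarity, their law does not depend on the length of the pilot. Hence $y\to\mu_\star$ in probability, even though $m$ and $g$ are random.

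So $d(y,\gamma)\ge d(x_k,\gamma)/\alpha$ with probability tending to one. The test statistic is then at least $\alpha L$, and the algorithm stops. It has used $M=m+o(L)$ measurements and $\tau\le gm+o(L)=O(L)$ slots. ∎

## References

[1] S. Lindståhl, A. Proutiere and A. Jonsson, "Admission control with minimal measurement cost: A best arm identification approach," arXiv:2204.06910, 2022.

[2] W. Leland, M. Taqqu, W. Willinger and D. Wilson, "On the self-similar nature of Ethernet traffic (extended version)," *IEEE/ACM Trans. Netw.*, 1994.

[3] J. Beran, R. Sherman, M. Taqqu and W. Willinger, "Long-range dependence in variable-bit-rate video traffic," *IEEE Trans. Commun.*, 1995.

[4] V. Paxson and S. Floyd, "Wide area traffic: The failure of Poisson modeling," *IEEE/ACM Trans. Netw.*, 1995.

[5] I. Norros, "A storage model with self-similar input," *Queueing Systems*, 1994.

[6] A. Garivier and E. Kaufmann, "Optimal best arm identification with fixed confidence," *COLT*, 2016.

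[7] R. Degenne and W. Koolen, "Pure exploration with multiple correct answers," *NeurIPS*, 2019.

[8] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, 1963.

[9] P. N. Karthik, V. Y. F. Tan, A. Mukherjee and A. Tajer, "Optimal best arm identification with fixed confidence in restless bandits," arXiv:2310.13393, 2023.

[10] M. Zhou, V. Y. F. Tan and M. Zhang, "Timely best arm identification in restless shared networks," arXiv:2603.15078, 2026.

[11] O. Zadorozhnyi, G. Blanchard and A. Carpentier, "Restless dependent bandits with fading memory," arXiv:1906.10454, 2019.

[12] R. Adenstedt, "On large-sample estimation for the mean of a stationary random sequence," *Ann. Statist.*, 1974.

[13] I. Norros, E. Valkeila and J. Virtamo, "An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions," *Bernoulli*, 1999.

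[14] H. Dette, N. Leonenko, A. Pepelyshev and A. Zhigljavsky, "Asymptotic optimal designs under long-range dependence error structure," *Bernoulli*, 2009.

[15] A. Muravlev and M. Zhitlukhin, "A Bayesian sequential test for the drift of a fractional Brownian motion," *Adv. Appl. Probab.*, 2020.

[16] R. Adler, E. Moldavskaya and G. Samorodnitsky, "On the existence of paths between points in high level excursion sets of Gaussian random fields," *Ann. Probab.*, 2014.

[17] S. Borst and B. Zwart, "Fluid queues with heavy-tailed M/G/∞ input," *Math. Oper. Res.*, 2005.

[18] M. Grossglauser and D. Tse, "A framework for robust measurement-based admission control," *IEEE/ACM Trans. Netw.*, 1999.

[19] M. Grossglauser and D. Tse, "A time-scale decomposition approach to measurement-based admission control," *IEEE/ACM Trans. Netw.*, 2003.
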